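\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\partial_\nu}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title[Global shape-controllability of the wave equation]{Global exact controllability of the wave equation between regular states by the shape of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Dirichlet wave equation in a smooth bounded connected domain of $\R^n$, $n\geq2$, when the only control is a motion of the domain, slower than the waves, that ends at the initial shape. States are compatible elements of $H^s\times H^{s-1}$, with $s>n/2+2$ an integer. We prove two global exact controllability results. (i) Given a smooth source and a time larger than twice the circumradius, every initial state can be steered to every final state, with at most one exception at each end. Without source the exception is the zero state, and the time threshold is optimal for centrally symmetric domains. The motions used are large. (ii) Without source, any two nonzero states can be joined by arbitrarily small deformations, in a time depending on the states and on the size allowed. It is enough to move a part of the boundary satisfying the geometric control condition, if lines have contacts of finite order with the boundary. Neither result requires a non-degeneracy condition on the normal derivative, and both fail in dimension one.
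\end{abstract}

\maketitle

\section*{Introduction}

A wave enclosed in a cavity exchanges energy with the walls when they move. It is natural to ask which waves can be produced from a given one in this way, for instance in a resonator with a movable mirror. Controllability by the shape of the domain was studied by Chenais and Zuazua \cite{CZ} for an elliptic equation, and by Touboul \cite{T} for the heat and wave equations. For waves, \cite{T} states a local result. Suppose that $T\geq2\diam\Omega$ and that the normal derivative of a reference solution $y_0$ stays bounded below by a positive constant on a piece of boundary. Then the restriction of the final state to a subdomain $\omega\Subset\Omega$ can be given any value close to that of $y_0$ in the energy norm.

Here we treat the global problem, for the whole state and without this non-degeneracy assumption. The data are:
\begin{itemize}
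\item a bounded connected open set $\Omega\subset\R^n$, $n\geq2$, with $C^\infty$ boundary;
\item a source term $f\in C^\infty(\R\times\R^n)$;
\item two integers $k\geq2$ and $s>k+n/2$;
\item two real states $U,V\in H^s(\Omega)\times H^{s-1}(\Omega)$ satisfying the usual compatibility conditions.
\end{itemize}
A \emph{$C^k$ motion} is a map $\Phi\in C^k([0,T]\times\R^n;\R^n)$ such that each $\Phi(t,\cdot)$ is a diffeomorphism, equal to the identity for $t$ near $0$ and $T$, and whose \emph{speed} $\max_{[0,T]\times\overline\Omega}|\partial_t\Phi|$ is less than $1$. With $\Omega(t)=\Phi(t,\Omega)$, we say that $\Phi$ \emph{steers $U$ to $V$} if the problem
\begin{equation}\label{eq:wave}
\begin{cases}
\partial_t^2y-\Delta y=f & 0<t<T,\ x\in\Omega(t),\\
y=0 & 0<t<T,\ x\in\partial\Omega(t),\\
(y,\partial_ty)(0)=U
\end{cases}
\end{equation}
has a solution, of class $C^2$ up to the boundary, with $(y,\partial_ty)(T)=V$. We obtain two results.
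\begin{itemize}
\item \emph{Small deformations} (Theorem \ref{th:small}). Let $f=0$ and $U,V\neq0$. Then $U$ is steered to $V$, in every sufficiently long time, by a motion arbitrarily close to the identity in $C^k$. How long depends on $U$, $V$ and the closeness required. If lines have finite order of contact with $\partial\Omega$, only an open part of the boundary satisfying the geometric control condition has to move. Any nonempty open part suffices for approximate controllability.
\item \emph{Prescribed time} (Theorem \ref{th:time}). Let $R$ be the radius of the smallest closed ball containing $\Omega$, and let $T>2R$. For every smooth $f$, every $U$ is steered to every $V$ in time $T$, with at most one exceptional $U$ and one exceptional $V$. Both are zero if $f=0$.
\end{itemize}
By Jung's inequality $2R<\sqrt2\diam\Omega$, so the times of \cite{T} are covered. The motions of the second result are large: they shrink the domain, which need not contain a fixed $\omega$ at intermediate times. Proposition \ref{prop:limits} shows that small motions and a time independent of the states cannot be had together. For $f=0$ it also shows that the threshold $2R$ is optimal when $\Omega$ is centrally symmetric, and that both results fail when $n=1$.

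We require more regularity than \cite{T}. There, the passage from the linearized to the nonlinear problem rests on a local surjectivity theorem whose differentiability hypothesis is not verified. The difficulty is that the boundary datum $-(\varphi\cdot\nu)\dn y_0$ of the problem linearized along a deformation $\varphi$ costs one derivative. In fact, with $C^3$ motions, even local exact controllability is false in the energy space (Proposition \ref{prop:limits}). We use no result of \cite{T}.

Most work on waves in moving domains prescribes the motion and acts through a separate control; see for instance \cite{BC,S}. Gugat \cite{G} uses the length of a string to control its energy. For the Schr\"odinger equation controlled by the domain, Beauchard \cite{B} proved exact controllability between neighborhoods of eigenstates in one dimension, by a Nash--Moser argument. Duca, Joly and Turaev \cite{DJT} proved global approximate controllability in higher dimensions. For waves controlled by a potential, see \cite{BPP}. We know of no earlier global controllability result for \eqref{eq:wave}.

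Section \ref{sect:small} treats small deformations. We avoid the loss of derivative by solving a Dirichlet control problem in a fixed domain and taking the zero set of the solution as the moving boundary. This imposes a sign on the control, which we handle by perturbing a control of strict sign, as is done for positivity constraints \cite{PZ}. The general scheme combines recurrence, approximate controllability, one local exact result and reversibility. It is familiar from geometric control \cite{J} and from the bilinear Schr\"odinger equation \cite{N}. To implement it we construct a wave whose normal derivative does not vanish on a set satisfying the time-dependent geometric control condition of \cite{BLR,LLTT}. Section \ref{sect:time} turns long times into a prescribed time. In the classical hyperboloidal coordinates, a domain that shrinks to a point in finite time becomes a fixed domain of hyperbolic space observed for an infinite time.

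\section{Controllability by small deformations}\label{sect:small}

\subsection{The perturbed problem}

In view of Section \ref{sect:time} we work with $P=\partial_t^2-\Delta_M-\kappa$ in two settings:
\begin{itemize}
\item $M=\R^n$ with the Euclidean metric, and $\kappa=0$;
\item $M$ is the unit ball with the hyperbolic metric of the Klein model, and $\kappa=(n-1)^2/4$.
\end{itemize}
In both, the metric is analytic, geodesics are straight lines, and the Dirichlet operator $-\Delta_M-\kappa$ is positive on every relatively compact open set.

Let $D\Subset M$ be smooth and connected, with outer unit normal $\nu$, and let $\Gamma\subset\partial D$ be open and nonempty. Let $(\phi_j)$ be an orthonormal basis of real Dirichlet eigenfunctions of $-\Delta_M-\kappa$, with eigenvalues $\mu_j^2$, $0<\mu_1\leq\mu_2\leq\cdots$. Set $\psi_j=\dn\phi_j$. By unique continuation, the normal derivative of a nonzero eigenfunction vanishes on no nonempty open subset of $\partial D$. By Hopf's lemma, $\psi_1$ vanishes nowhere.

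Given a smooth source $F$ and an integer $l\geq1$, let $X^l_F(t_0)$ be the set of $(y^0,y^1)\in H^l(D)\times H^{l-1}(D)$ that are \emph{compatible} at time $t_0$. This means that $y^0,\dots,y^{l-1}$ vanish on $\partial D$, where $y^{j+2}=(\Delta_M+\kappa)y^j+\partial_t^jF(t_0)$. A state is \emph{smooth} if it belongs to $X_F^l(t_0)$ for all $l$. For $F=0$ we write $X^l$. The free wave with initial state $V\in X^l$ is
\[
y_V(t)=\sum_j\re(v_je^{\ii\mu_jt})\,\phi_j ,\qquad v_j\in\mathbb{C}.
\]
We use the coordinates $(v_j)$ and the real Hilbert norm $\|V\|_l^2=\sum\mu_j^{2l}|v_j|^2$, which also defines $X^0$. The free group $S_t$ multiplies $v_j$ by $e^{\ii\mu_jt}$. Time reversal changes $V=(y^0,y^1)$ into $\check V=(y^0,-y^1)$.

Put $\m Y^l=\bigcap_{j\leq l}C^j([0,T];H^{l-j}(D))$. The space $\m Y^s$ embeds in $C^k([0,T]\times\overline D)$. We use two classical facts.
\begin{itemize}
\item[(F1)] (\cite{LLT}) Let $\Sigma=(0,T)\times\partial D$. The map $V\mapsto\dn y_V$ is bounded from $X^{l+1}$ to $H^l(\Sigma)$ for $l\geq0$. Let $l\geq1$, $V\in X^l$, and let $g\in H^l(\Sigma)$ vanish near $t=0$ and $t=T$. Then the solution of $PY=0$, $Y|_\Sigma=g$ with initial state $V$ belongs to $\m Y^l$, depends continuously on $(V,g)$, and has its final state in $X^l$.
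\item[(F2)] (\cite{I}, \cite[\S24.1]{H}) Consider a compact region of space-time with smooth timelike lateral boundary, foliated by spacelike sections. The homogeneous Dirichlet problem in it is well posed in both time directions. That is, compatible data in $H^l\times H^{l-1}$ and a smooth source give a unique solution of class $\m Y^l$, which depends continuously on them.
\end{itemize}
By Green's formula, $c_j=\int_DY\phi_j$ satisfies $c_j''+\mu_j^2c_j=-\int_{\partial D}g\psi_j$. So the final state in (F1) is $S_T(V+Jg)$, where
\begin{equation}\label{eq:J}
(Jg)_j=\frac{\ii}{\mu_j}\,\widehat g_j,\qquad \widehat g_j=\int_\R\int_{\partial D}g\,e^{-\ii\mu_jt}\psi_j .
\end{equation}

Fix smooth coordinates $(\sigma,r)\in\partial D\times(-r_0,r_0)$ near $\partial D$ in which $D=\{r<0\}$. For a small function $\rho$ on $\partial D$, let $D_\rho$ be the domain bounded by $\{r=\rho(\sigma)\}$. For smooth $\rho$ we give it the coordinates $(\sigma,r-\rho(\sigma))$ and identify its boundary with $\partial D$ through $\sigma$.

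An \emph{$\eps$-deformation} is a function $\rho\in C^k_c((0,T)\times\Gamma)$ with $\|\rho\|_{C^k}<\eps$, where $\eps$ is always taken small. The domains $D_{\rho(t)}$ are the images of $D$ under the maps $(\sigma,r)\mapsto(\sigma,r+\zeta(r)\rho(t,\sigma))$, for a fixed cutoff $\zeta$. These maps are $O(\eps)$-close to the identity in $C^k$.

Classical solutions of \eqref{eq:wave} are unique. Indeed, the vector field $\partial_t+(\partial_t\Phi\circ\Phi^{-1})\cdot\nabla$ is $C^1$, timelike and tangent to the lateral boundary, so the energy identity with this multiplier has no boundary term. It will therefore be enough to construct one solution with the required initial and final states.

\subsection{From Dirichlet controls to shapes}

\begin{lemma}\label{lem:level}
Let $y\in C^k([0,T]\times\overline D)$ vanish on $\Sigma$, let $K\subset(0,T)\times\Gamma$ be a compact set on which $\dn y\neq0$, and let $\eps>0$. There is $\eta>0$ with the following property. Suppose that $Y\in C^k([0,T]\times\overline D)$ and $g=Y|_\Sigma$ satisfy
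\begin{equation}\label{eq:adm}
\|Y-y\|_{C^k}<\eta,\qquad \supp g\subset K,\qquad g\,\dn y\geq0 .
\end{equation}
Then there is an $\eps$-deformation $\rho\leq0$ such that $Y(t,\cdot)=0$ on $\partial D_{\rho(t)}$ for all $t$. If $Y$ is smooth, so is $\rho$.
\end{lemma}

\begin{proof}
Choose a compact neighborhood $K'\subset(0,T)\times\Gamma$ of $K$ and $c,r_1>0$ such that $|\partial_ry|\geq2c$ on $K'\times[-r_1,0]$. For small $\eta$ we have $|g|<cr_1$, and on this set $\partial_rY$ has the sign of $\dn y$ and modulus at least $c$. By the sign condition, $Y(t,\sigma,\cdot)$ has exactly one zero $\rho(t,\sigma)\in(-r_1,0]$ for each $(t,\sigma)\in K'$, and $|\rho|\leq|g|/c$. Thus $\rho$ vanishes on $K'\setminus K$, and we extend it by zero.

The implicit function theorem, applied to any extension of $Y$ across $r=0$, shows that $\rho$ is as regular as $Y$. Its derivatives of order at most $k$ are polynomials in $1/\partial_rY$ and in the derivatives of $Y$ of order at most $k$, evaluated at $r=\rho$. As $\eta\to0$ they converge uniformly to the same expressions for $y$ at $r=0$, which are zero.
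\end{proof}

Since $D_{\rho(t)}\subset D$, a solution of $PY=F$ satisfying \eqref{eq:adm} restricts to an exact solution of the homogeneous Dirichlet problem in the moving domain. The initial and final states are unchanged.

\begin{definition}
Fix $\eps>0$. A \emph{step} is a map $V\mapsto S_T(V+Jg)$ with $T>0$ and $g\in C_c^\infty((0,T)\times\Gamma)$. It is \emph{admissible at} $V\in X^s$ if the solution $Y$ in (F1) satisfies \eqref{eq:adm} for some $(y,K,\eta)$ as in Lemma \ref{lem:level}. A \emph{chain} is a finite succession of admissible steps.
\end{definition}

A chain is realized by an $\eps$-deformation. A step that is admissible at $V$ is admissible at all nearby states, and steps with $g=0$ are always admissible.

\subsection{Choice of the reference domain}

We say that $D$ has \emph{finite contact} if no line has a contact of infinite order with $\partial D$. By compactness, this property persists under $C^\infty$-small perturbations. In such a domain we call \emph{rays} the unit speed generalized geodesics $\gamma:\R\to\overline D$ of Melrose and Sj\"ostrand. We recall their properties from \cite{MS} and \cite[\S24.3]{H}.

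Every sequence of rays has a subsequence converging locally uniformly to a ray. On a bounded interval, a ray consists of finitely many arcs. Each is a geodesic arc of $M$, which ends on $\partial D$, or a \emph{gliding} geodesic arc of $\partial D$, which ends at a zero of the second fundamental form $\mathrm{II}(\gamma',\gamma')$. Such a zero has finite order along the boundary geodesic. At a junction the velocity is continuous, or else there is a transversal specular reflection.

A ray \emph{hits} an open set $\m O\subset\R\times\partial D$ if there is a time $t$ with $(t,\gamma(t))\in\m O$ such that $\gamma$ is not a geodesic of $M$ in any neighborhood of $t$. Equivalently, it has a transversal reflection or a piece of gliding arc in $\m O$. This is the condition of meeting $\m O$ at a nondiffractive point in \cite{BLR}. The \emph{geometric control condition} (GCC) holds if, for some $T_\Gamma$, every ray hits $(0,T_\Gamma)\times\Gamma$. Our hypothesis for exact controllability is
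\begin{equation}\tag{G}\label{G}
\Gamma=\partial D,\quad\text{or}\quad D\text{ has finite contact and }\Gamma\text{ satisfies GCC}.
\end{equation}

Call $D$ \emph{nonresonant} if $\mu_1,\mu_2,\dots$ are linearly independent over $\mathbb Q$. The next proof adapts the analytic continuation method of Privat and Sigalotti \cite{PS}, which relies on Teytel's argument \cite{Te} for avoiding multiple eigenvalues.

\begin{lemma}\label{lem:generic}
There are functions $\rho_0\in C_c^\infty(\Gamma)$, arbitrarily small in $C^k$, such that $D_{\rho_0}$ is nonresonant. Under \eqref{G}, one can also require that $D_{\rho_0}$ has finite contact and that $\Gamma$ satisfies GCC in $D_{\rho_0}$.
\end{lemma}

\begin{proof}
Let $K\subset\Gamma$ be compact with nonempty interior. We show that $D_\rho$ is nonresonant for a residual set of small smooth $\rho$ supported in $K$. Fix $c\in\mathbb Z^m\setminus\{0\}$ and put $\Theta(D')=\sum_{j\leq m}c_j\mu_j(D')$. By Baire's theorem it suffices to show that the continuous function $\rho\mapsto\Theta(D_\rho)$ vanishes on no nonempty open set. Suppose it does. After renaming the domain, it vanishes near $\rho=0$. Let $B$ be a small ball centered at an interior point of $K$, and let $O=D\cup B$.

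\smallskip\noindent{\bf (i). A distant domain with $\Theta\neq0$.}
Let $G\Subset D$ be a union of $m$ small geodesic balls with disjoint closures and distinct, nearly equal radii. Then $\mu_1(G),\dots,\mu_m(G)$ are the lowest frequencies of these balls. They can be varied independently, so we may assume $\Theta(G)\neq0$.

Since $n\geq2$, the set $O\setminus\overline G$ is connected. By Vitali's theorem, it contains a finite union $A_N$ of disjoint closed balls that fills it up to measure $1/N$. An isotopy compactly supported in $O\setminus\overline G$ carries $A_N$ into $B\setminus\overline D$: shrink each ball towards its center, then move the centers. Let $\Psi_N$ be the inverse of the final diffeomorphism. Then
\[
G\subset\Psi_N(D)\subset O\setminus A_N .
\]
Hence $\mu_j(\Psi_N(D))\leq\mu_j(G)$. Weak limits in $H^1_0(O)$ of the first $j$ eigenfunctions of $\Psi_N(D)$ are orthonormal and vanish almost everywhere outside $G$, so they belong to $H^1_0(G)$. The min-max principle gives $\mu_j(\Psi_N(D))\to\mu_j(G)$. Fix $N$ with $\Theta(\Psi_N(D))\neq0$. Join $\id$ to $\Psi_N$ by a polygonal path of diffeomorphisms. It lies in $\id+E$ for a finite-dimensional space $E\subset C_c^\infty(O;\R^n)$.

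\smallskip\noindent{\bf (ii). Multiple eigenvalues.}
Let $\Psi$ be on the path, and let $u_1,\dots,u_d$, $d\geq2$, be an orthonormal basis of an eigenspace of $\Psi(D)$. When $\Psi$ is replaced by $\Psi+\varphi$, the eigenvalues issued from this eigenspace are those of a symmetric matrix $\mathsf M(\varphi)$. On finite-dimensional spaces of $\varphi$ this matrix is analytic, and so are simple eigenvalues. Its differential is given by Hadamard's formula (see \cite{He,Te}):
\[
d\mathsf M_{ab}(\varphi)=-\int_{\partial\Psi(D)}\langle\varphi\circ\Psi^{-1},\nu\rangle\,\dn u_a\,\dn u_b .
\]
A nontrivial combination of $\dn u_1\dn u_2$ and $(\dn u_1)^2-(\dn u_2)^2$ factors as the product of the normal derivatives of two nonzero eigenfunctions. It therefore cannot vanish identically on $\Psi(B\cap\partial D)$. So $d\mathsf M_{12}$ and $d\mathsf M_{11}-d\mathsf M_{22}$ are independent linear forms on $C_c^\infty(O;\R^n)$.

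The triples $(\Psi,u_1,u_2)$ with $\Psi$ on the path and eigenvalue at most $\mu_m^2$ form a compact set. After enlarging $E$, the two forms are thus independent on $E$ for all of them. The same then holds for $\Psi$ in a connected open neighborhood $\m P$ of the path in $\id+E$.

\smallskip\noindent{\bf (iii). Continuation.}
Let $\m Z\subset\m P$ be the closed set where one of $\mu_1,\dots,\mu_m$ is multiple. It is the countable union of the sets $\{\mu_{a-1}<\mu_a=\dots=\mu_b<\mu_{b+1}\}$, $a\leq m$, $b>a$. Each lies locally in a submanifold $\{\mathsf M_{12}=0,\ \mathsf M_{11}=\mathsf M_{22}\}$ of codimension two. Hence $\m P\setminus\m Z$ is connected and dense. The function $\Theta(\Psi(D))$ is analytic on it, continuous on $\m P$, and zero near $\id$. So it vanishes on $\m P$, contradicting (i).

\smallskip\noindent{\bf (iv). The geometric conditions.}
Let first $\Gamma=\partial D$. Approximating $r$ by a polynomial, we find a small $\rho_1$ such that $\partial D_{\rho_1}$ is analytic. This compact hypersurface contains no line, so $D_{\rho_1}$ has finite contact. We then perturb it to a nonresonant domain with finite contact. GCC holds, because a ray that does not hit the boundary is a straight segment.

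In the other case, take a small $\rho_1\in C_c^\infty(\Gamma)$ with $\rho_1\leq0$ and $\rho_1<0$ on $K$. Adding a much smaller function supported in $K$, we obtain a nonresonant $D_{\rho_0}\subset D$ with finite contact. Suppose a ray of $D_{\rho_0}$ does not hit $(0,T_\Gamma)\times\Gamma$. Near each time in $(0,T_\Gamma)$, either it is a geodesic contained in $\overline D$, or it lies in a region where the two domains coincide. On this interval it is therefore a ray of $D$ that does not hit $(0,T_\Gamma)\times\Gamma$, contrary to GCC.
\end{proof}

\subsection{Approximate controllability of the nonlinear problem}

\begin{proposition}\label{prop:approx}
Let $D$ be nonresonant, $\eps>0$ and $U\in X^s\setminus\{0\}$. The endpoints of the chains starting from $U$ are dense in $X^s$.
\end{proposition}

\begin{proof}
Let $\m C$ be the closure of the set of endpoints. Since admissibility is an open condition, a step admissible at a point of $\m C$ takes it to a point of $\m C$. In particular $S_t\m C\subset\m C$ for $t\geq0$. By Kronecker's theorem, $\m C$ is then invariant under all the \emph{rotations} $(v_j)\mapsto(e^{\ii\theta_j}v_j)$, which are isometries.

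Let $V\in\m C$, and let $g\in C_c^\infty((-1,1)\times\Gamma)$ satisfy $g\geq0$ and $\dn y_V>0$ on $\supp g$. For small $\beta>0$, the step of duration $2$ with datum $\beta g(\cdot-1)$ is admissible at $S_{-1}V$. It leads to $S_1(V+\beta Jg)$. Therefore
\begin{equation}\label{eq:cone}
V+\beta Jg\in\m C\qquad\text{for small }\beta>0 .
\end{equation}

Suppose $\m C\neq X^s$. As $X^s\setminus\{0\}$ is connected, $\m C$ has a boundary point $V_0\neq0$. In a Hilbert space, the points that have a nearest point in a given nonempty closed set are dense \cite{E}. Take such a point outside $\m C$, at distance less than $\|V_0\|_s/2$ from $V_0$. Write it as $V+Z$, where $V\in\m C$ is a nearest point. Then $Z\neq0$, and $V\neq0$ because $V_0$ is closer than $0$. Moreover
\begin{equation}\label{eq:normal}
2\langle Z,V'-V\rangle_s\leq\|V'-V\|_s^2\qquad\text{for all }V'\in\m C .
\end{equation}
These properties are preserved when the same rotation is applied to $V$ and $Z$.

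Take for $V'$ the states obtained by rotating only $v_j$, through a small angle of either sign. Then \eqref{eq:normal} shows that $\overline{z_j}v_j$ is real. After a rotation we may thus assume that all the $v_j$ and $z_j$ are real. Choose $\sigma_0\in\Gamma$ such that some $v_j\psi_j(\sigma_0)$ is nonzero. Rotating some coordinates through $\pi$, we may assume that $v_j\psi_j(\sigma_0)\geq0$ for all $j$. Then $\dn y_V>0$ on a compact neighborhood $K\subset(-1,1)\times\Gamma$ of $(0,\sigma_0)$.

Fix $j$. Let $g\geq0$ be smooth, nonzero, even in $t$, supported in $K$, and concentrated near a point $(0,\sigma)$ with $\psi_j(\sigma)\neq0$. All the $\widehat g_l$ are real, and $\widehat g_j\neq0$. Let $V^\theta,Z^\theta$ be obtained by multiplying the $j$-th coordinates by $e^{\ii\theta}$. For small $|\theta|$ we still have $\dn y_{V^\theta}>0$ on $K$. So \eqref{eq:cone}, \eqref{eq:normal} and \eqref{eq:J} give
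\[
0\geq\langle Z^\theta,Jg\rangle_s=\mu_j^{2s-1}z_j\,\widehat g_j\sin\theta .
\]
Both signs of $\theta$ are allowed, hence $z_j=0$. Thus $Z=0$, a contradiction.
\end{proof}

\subsection{A non-degenerate reference state}

Lemma \ref{lem:level} lets us act only where the normal derivative of a reference wave is nonzero. We now construct a wave for which this region is hit by all rays. The rays depend on $2n-1$ parameters, so a generic wave should not have vanishing normal derivative at $2n$ boundary points of one ray.

\begin{lemma}\label{lem:reference}
Let $D$ be nonresonant with finite contact, and let $\Gamma$ satisfy GCC. There are a smooth state $W$, a time $T_1$ and an open set $\m O\Subset(0,T_1)\times\Gamma$ such that $\dn y_W\neq0$ on $\overline{\m O}$ and every ray hits $\m O$.
\end{lemma}

\begin{proof}
Call $(t,\gamma(t))\in(0,\infty)\times\Gamma$ a \emph{marked point} of the ray $\gamma$ if it is a transversal reflection, or if $t$ is rational and interior to a gliding arc. By GCC, every ray has a marked point $(t_l,\sigma_l)$ with $lT_\Gamma<t_l<(l+1)T_\Gamma$, for each $l\geq0$.

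\smallskip\noindent{\bf (i). Choice of the modes.}
For each $\sigma\in\partial D$, infinitely many $\psi_j(\sigma)$ are nonzero. Otherwise the finite sum $\sum\psi_j(\sigma)\phi_j$ would have scalar product $\dn w(\sigma)=0$ with every $w\in C_c^\infty(D)$, although $\psi_1(\sigma)\neq0$. By compactness there is $m$ such that, at each point of $\partial D$, at least $2n+1$ of $\psi_1,\dots,\psi_m$ are nonzero. We look for $W$ in the space $\mathbb C^m$ of the first $m$ modes. The real linear form $W\mapsto\dn y_W(t,\sigma)$ corresponds to the vector
\[
b(t,\sigma)=\big(e^{\ii\mu_jt}\psi_j(\sigma)\big)_{j\leq m}\in\mathbb C^m .
\]

\smallskip\noindent{\bf (ii). Every ray carries $2n$ independent forms.}
Suppose that the vectors $b(t_l,\sigma_l)$ of some ray lie in a real subspace $L$ of dimension at most $2n-1$. Let $\theta\in(\R/2\pi\mathbb Z)^m$. By Kronecker's theorem, $(\mu_jt)_{j\leq m}\to\theta$ along some sequence $t\to\infty$. Each of these times is within $T_\Gamma$ of some $t_l$. Passing to a subsequence, we find $h\in\R$ and $\sigma\in\partial D$ such that
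\[
b=\big(e^{\ii(\theta_j+\mu_jh)}\psi_j(\sigma)\big)_{j\leq m}\in L .
\]
For some set $I$ of $2n+1$ indices we then have $b_j\neq0$ and
\[
e^{2\ii\theta_j}=e^{-2\ii\mu_jh}\,b_j/\overline{b_j},\qquad j\in I .
\]
The right-hand side is a smooth map from an open subset of $\R\times L$, of dimension at most $2n$, to a torus of dimension $2n+1$. Its image has measure zero. As there are finitely many sets $I$, the whole torus $(\R/2\pi\mathbb Z)^m$ would have measure zero, which is absurd.

\smallskip\noindent{\bf (iii). Parametrization of the marked points.}
Associate with a ray its initial vector $p=(\gamma(0),\gamma'(0^+))$ in the unit tangent bundle $SM$, of dimension $2n-1$. We claim that the time, position and velocity at the start of any arc of any ray, in $t\geq0$, are the value at $p$ of a map taken from a fixed countable list of smooth maps, defined on open subsets of $SM$.

We argue by induction on the rank of the arc. Take a map giving the start of an arc. For all $p$ in its domain, continue by the geodesic flow of $M$. For a gliding arc, compose instead with a smooth retraction of a neighborhood of $S\partial D$ onto $S\partial D$, and continue by the geodesic flow of $\partial D$. Along these curves let $q(p,t)$ be a defining function of $\partial D$ in the first case, and the second fundamental form evaluated on the velocity in the second. The end of the actual arc is a zero of finite order of $q(p,\cdot)$, hence a simple zero of some $\partial_t^aq(p,\cdot)$. By the implicit function theorem, these simple zeros lie on countably many smooth graphs $t=t(p)$. The reflection law extends smoothly to a neighborhood of $\partial D$, and the claim follows.

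Evaluate at the reflection times and at rational times, and project positions to $\partial D$. We find that the $2n$-tuples of marked points lying on a common ray are covered by the images of countably many smooth maps from open subsets of $SM$ to $(\R\times\partial D)^{2n}$.

\smallskip\noindent{\bf (iv). Choice of $W$.}
Fix one of these maps. Consider the pairs $(p,W)$ such that the $2n$ corresponding forms are independent and all vanish at $W$. They form a manifold of dimension $(2n-1)+(2m-2n)=2m-1$, whose projection to $\mathbb C^m$ has measure zero. Choose $W$ outside these countably many null sets. By (ii), every ray has a marked point in, and so hits, the open set
\[
\m O_W=\{(t,\sigma)\in(0,\infty)\times\Gamma\,:\ \dn y_W(t,\sigma)\neq0\}.
\]

Exhaust $\m O_W$ by increasing open sets $\m O_N\Subset\m O_W$. Suppose that for each $N$ some ray $\gamma_N$ does not hit $\m O_N$. A subsequence converges to a ray $\gamma$, which hits $\m O_W$ at some time $t_0$. On a fixed interval around $t_0$ and for large $N$, all boundary points of $\gamma_N$ lie in $\m O_N$. So $\gamma_N$ is a geodesic on this interval, and so is $\gamma$, a contradiction. Some $\m O_N$ therefore has the required properties.
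\end{proof}

Fix $\chi\in C_c^\infty(\m O_W)$ with $\chi\geq0$ and $\chi=1$ on $\m O$, supported in $(0,T_1)\times\Gamma$. We use the boundary observability theorem of Bardos, Lebeau and Rauch \cite{BLR}, in the time-dependent form of \cite[Section 4 and Remark 1.1]{LLTT}. It states that if $D$ has finite contact and every ray hits the open set $\m O\Subset(0,T_1)\times\partial D$, then
\begin{equation}\label{eq:obs}
\|Z\|_1\leq C\|\dn y_Z\|_{L^2(\m O)}\qquad\text{for all }Z\in X^1 .
\end{equation}
That smoothly weighted controls of minimal norm inherit the regularity of the data goes back to \cite{DL,EZ}. We prove the version we need.

\begin{lemma}\label{lem:hum}
There is a linear map $\m H$, bounded from $X^l$ to $H^l((0,T_1)\times\partial D)$ for every integer $l\geq0$, such that $J(\chi\m HE)=E$ for all $E\in X^0$.
\end{lemma}

\begin{proof}
The pairing $[E,Z]=\sum\mu_j\re(\ii z_j\overline{e_j})$ identifies $X^0$ with the dual of $X^1$, and \eqref{eq:J} gives $[Jg,Z]=\iint g\,\dn y_Z$. By (F1), the operator $\m G_\chi Z=J(\chi\dn y_Z)$ is bounded from $X^1$ to $X^0$. By \eqref{eq:obs} and the Lax--Milgram lemma it is an isomorphism.

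Formula \eqref{eq:J} also gives $S_h\m G_\chi S_{-h}=\m G_{\chi(\cdot+h)}$. The right-hand side is a smooth function of $h$ in operator norm, and so is its inverse. Now
\[
S_h\m G_\chi^{-1}E=\m G_{\chi(\cdot+h)}^{-1}S_hE .
\]
If $E\in X^l$, this is a $C^l$ function of $h$ with values in $X^1$, which means that $\m G_\chi^{-1}E\in X^{l+1}$. By the closed graph theorem, $\m G_\chi^{-1}$ is bounded from $X^l$ to $X^{l+1}$. Set $\m HE=\dn y_Z$ with $Z=\m G_\chi^{-1}E$, and apply (F1).
\end{proof}

\subsection{Exact controllability}

We prove exact controllability in a form that tolerates small sources.

\begin{proposition}\label{prop:exact}
Assume \eqref{G}. Let $U,V\in X^s\setminus\{0\}$ and $\eps>0$. There is $T_0$ such that the following holds for every $T\geq T_0$. Let $F_N\to0$ in $C^\infty(\R\times M)$. Let $U_N\in X^s_{F_N}(0)$ and $V_N\in X^s_{F_N}(T)$ converge to $U$ and $V$ in $H^s\times H^{s-1}$. Then, for large $N$, an $\eps$-deformation steers $U_N$ to $V_N$ in time $T$ for the equation $Py=F_N$, with a solution of class $C^k$. The deformation is smooth if $U_N$ and $V_N$ are smooth.
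\end{proposition}

\begin{proof}
{\bf (i). Change of reference domain.}
Take $\rho_0$ from Lemma \ref{lem:generic}. On $[0,1]$ we use the deformation $a(t)\rho_0$, where $a$ is smooth, equal to $0$ near $0$ and to $1$ near $1$. By (F2) it induces an isomorphism $\Pi$ from $X^s(D)$ to $X^s(D_{\rho_0})$. With the source $F_N$, it takes $U_N$ to compatible states converging to $\Pi U\neq0$, and it preserves smoothness. We do the same backwards on $[T-1,T]$. After halving $\eps$, we may thus assume that $D$ satisfies the hypotheses of Lemma \ref{lem:reference}.

\smallskip\noindent{\bf (ii). An exact passage between two open sets.}
Let $\eta$ be given by Lemma \ref{lem:level} for $y_W$ and $K=\supp\chi$ on $[0,T_1]$. Fix $\beta>0$ so small that the solution with initial state $W$ and Dirichlet datum $\beta\chi\dn y_W$ is within $\eta/4$ of $y_W$ in $C^k$. Let $W_1$ be its final state. For $U',V'\in X^s$, the datum
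\[
g=\chi\Big(\beta\,\dn y_W+\m H\big(S_{-T_1}(V'-W_1)-(U'-W)\big)\Big)
\]
satisfies $S_{T_1}(U'+Jg)=V'$. Use Lemma \ref{lem:hum}, (F1) and Sobolev's embedding. They give open neighborhoods $\m N_0$ of $W$ and $\m N_1$ of $W_1$ such that, for $U'\in\m N_0$ and $V'\in\m N_1$, we have $g\,\dn y_W\geq0$, and the corresponding solution $Y$ is within $\eta/2$ of $y_W$. We call $Y$ the \emph{passage} from $U'$ to $V'$. It satisfies \eqref{eq:adm}, and it is smooth if $U'$ and $V'$ are.

\smallskip\noindent{\bf (iii). The trajectory without source.}
Fix a smooth nonzero $W_2\in\m N_1$. Proposition \ref{prop:approx} gives three chains: from $U$ into $\m N_0$, from $W_2$ into $\m N_0$, and from $\check V$ into $\check{\m N}_1$. Read backwards, the third goes from a point of $\m N_1$ to $V$. The second still ends in $\m N_0$ if it is followed by free evolution for any time in some interval $[0,h]$, $h>0$.

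A passage to $W_2$, followed by the second chain and such a wait, is a loop from $\m N_0$ to $\m N_0$. Its duration is any number in an interval $[T_2,T_2+h]$. Now concatenate the first chain, $q$ loops, one passage and the reversed third chain. This leads from $U$ to $V$. For a constant $T_3$, the duration is any number in $[T_3+qT_2,\,T_3+q(T_2+h)]$. These intervals cover a half-line $[T_0,\infty)$.

\smallskip\noindent{\bf (iv). Adding the source.}
Fix $T\geq T_0$. Solve the homogeneous Dirichlet problem in $D$ from rest at $t=-1$, with the source $F_N$ cut off near $t=-1$. This gives smooth solutions $p_N$ of $Pp_N=F_N$ on $[0,T]\times D$, which tend to $0$ in $C^\infty$. Subtract the states of $p_N$ from $U_N$ and $V_N$. We get elements of $X^s$ that converge to $U$ and $V$.

For large $N$ the first and third chains, started from these elements, still end in $\m N_0$ and $\check{\m N}_1$. We complete them as in (iii) into a solution $Y_N$. The function $Y_N+p_N$ has the same boundary values as $Y_N$. For large $N$ it satisfies \eqref{eq:adm} on each of the finitely many pieces: on the steps because the inequality is strict, and on the passages because $\|p_N\|_{C^k}<\eta/2$. Lemma \ref{lem:level} provides the deformation. If $U_N$ and $V_N$ are smooth, so are all intermediate states and all Dirichlet data, hence also the deformation.
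\end{proof}

\begin{theorem}\label{th:small}
Let $\Omega\subset\R^n$, $n\geq2$, be smooth, bounded and connected, and let $f=0$. Let $k\geq2$ and $s>k+n/2$ be integers, $\Gamma\subset\partial\Omega$ a nonempty open set, $\eps>0$ and $U\in X^s\setminus\{0\}$. Consider the $C^k$ motions with $\|\Phi-\id\|_{C^k}<\eps$ that fix every point of $\partial\Omega\setminus\Gamma$.
\begin{enumerate}
\item The states to which these motions steer $U$, in all possible times, contain a dense subset of $X^s$.
\item Assume \eqref{G} for $(\Omega,\Gamma)$, and let $V\in X^s\setminus\{0\}$. There is $T_0$ such that, for every $T\geq T_0$, one of these motions steers $U$ to $V$ in time $T$. It can be taken $C^\infty$ if $U$ and $V$ are smooth.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), move to a nonresonant domain by Lemma \ref{lem:generic}, apply Proposition \ref{prop:approx}, and move back. As in step (i) above, the two changes of domain induce isomorphisms of the state spaces. Statement (2) is Proposition \ref{prop:exact} with $M=\R^n$, $F_N=0$, $U_N=U$ and $V_N=V$.
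\end{proof}

For small $\eps$, any given $\omega\Subset\Omega$ stays inside $\Omega(t)$, as required in \cite{T}.

\section{Controllability in a prescribed time}\label{sect:time}

\subsection{The wave equation in a shrinking domain}

Choose the origin so that $\Omega\subset\{|x|\leq R\}$. Let $0<v\leq1$ and $T>2R/v$. Put $t_*=T/2$, fix $L\in(R/v,t_*)$, and let $D=\Omega/L$. This domain is relatively compact in the ball of radius $v$. Since $L<t_*$, there is a smooth function $\ell$ on $[0,t_*]$ with
\[
\ell=1\ \text{ near }0,\qquad \ell(t)=(t_*-t)/L\ \text{ near }t_*,\qquad -1/L\leq\ell'\leq0 .
\]
Let $Q=\{(t,x):0\leq t<t_*,\ x\in\ell(t)\Omega\}$. Near its vertex, $Q$ is the cone $x\in(t_*-t)D$. In the region $|x|<t_*-t$ we set
\[
\xi=\frac{x}{t_*-t},\qquad e^{-\tau}=\big((t_*-t)^2-|x|^2\big)^{1/2},\qquad u=e^{-\alpha\tau}y,\qquad\alpha=\frac{n-1}2 .
\]
The Minkowski metric is $e^{-2\tau}$ times the product metric of $\R\times M$, where $M$ is the Klein ball. Hence $\partial_t^2-\Delta=e^{2\tau}(\partial_\tau^2-2\alpha\partial_\tau-\Delta_M)$, and the wave equation becomes
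\begin{equation}\label{eq:conformal}
Pu=\partial_\tau^2u-\Delta_Mu-\alpha^2u=F,\qquad F=e^{-(\alpha+2)\tau}f .
\end{equation}
For large $\tau_0$, the end $\{\tau\geq\tau_0\}$ of $Q$ is the fixed cylinder $[\tau_0,\infty)\times D$. We have $t_*-t=e^{-\tau}(1-|\xi|^2)^{-1/2}$. So all derivatives of $F$ in $(\tau,\xi)$ are $O(e^{-(\alpha+2)\tau})$ as $\tau\to\infty$, locally uniformly in $\xi$. Below, $X^s(D)$ and $S_\tau$ refer to this hyperbolic problem.

The part of $Q$ between $\{t=0\}$ and $\{\tau=\tau_0\}$ is foliated by spacelike sections, so that (F2) applies to it. Indeed, take the level sets of $a(t)+b(\tau)$, where $a'>0$ up to a time close to $t_*$ and $a$ is constant afterwards, while $b=0$ up to a section of the conical part and $b'>0$ afterwards. We choose these two ranges to overlap, and take $\tau_0$ beyond the first one.

\begin{lemma}\label{lem:scatter}
There are a smooth state $U_*\in X^s_f(0)$, equal to $0$ if $f=0$, and a sequence $\tau_N\to\infty$ depending only on $D$, with the following property. Let $U\in X_f^s(0)\setminus\{U_*\}$, and let $y$ be the solution in $Q$ with source $f$, zero boundary values and initial state $U$. Then $(u,\partial_\tau u)(\tau_N)$ converges in $H^s\times H^{s-1}$ to an element $U_\infty\neq0$ of $X^s(D)$.
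\end{lemma}

\begin{proof}
Use a translation-invariant partition of unity to write $F=\sum_jF^j$ on $\{\tau\geq\tau_0\}$, with $F^j$ supported in $|\tau-j|<1$. Let $p^j$ be the solution in $D$, with source $F^j$ and zero boundary values, that vanishes for $\tau\geq j+1$. The free flow preserves every norm $\|\cdot\|_l$. So each derivative of $p^j$ is $O(e^{-(\alpha+2)j})$, uniformly in $\tau$. Thus $p=\sum p^j$ is a smooth solution of \eqref{eq:conformal} that tends to zero, with all its derivatives, as $\tau\to\infty$.

Continue $p$ backwards in $Q$ by (F2), and let $U_*$ be the resulting state at $t=0$. If $U\neq U_*$, then $u-p$ is a nonzero free wave on the cylinder. Its state is $S_\tau U_\infty$ for some $U_\infty\in X^s(D)\setminus\{0\}$. By Dirichlet's approximation theorem there are $\tau_N\to\infty$ with $e^{\ii\mu_j\tau_N}\to1$ for every $j$. Then $S_{\tau_N}U_\infty\to U_\infty$.
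\end{proof}

\subsection{The global controllability result}

\begin{theorem}\label{th:time}
Let $\Omega\subset\R^n$, $n\geq2$, be smooth, bounded and connected, with circumradius $R$. Let $f\in C^\infty(\R\times\R^n)$, and let $k\geq2$ and $s>k+n/2$ be integers. Let $0<v\leq1$ and $T>2R/v$. There are smooth states $U_*\in X^s_f(0)$ and $V_*\in X^s_f(T)$, both zero if $f=0$, such that for all
\[
U\in X^s_f(0)\setminus\{U_*\},\qquad V\in X^s_f(T)\setminus\{V_*\},
\]
a $C^k$ motion of speed less than $v$ steers $U$ to $V$ in time $T$. The motion can be taken $C^\infty$ if $U$ and $V$ are smooth.

The value $U=U_*$ is allowed as well if the normal derivative of its first component is not identically zero on $\partial\Omega$. The same holds for $V=V_*$.
\end{theorem}

\begin{proof}
We shrink the domain towards the vertex, pass through a small neck, and expand it again. Proposition \ref{prop:exact} is used once on each side of the neck.

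\smallskip\noindent{\bf (i). The two ends.}
Lemma \ref{lem:scatter} gives $U_\infty\neq0$. Applied to the source $f(T-t,x)$ and the state $\check V$, it defines $V_*$ and gives $V_\infty\neq0$, with the same sequence $\tau_N$.

\smallskip\noindent{\bf (ii). The neck.}
Let $w$ be smooth, positive and even on $\R$, with $|w'|\leq1$ and $w(t)=|t|$ for $|t|\geq1$. The tube $Q^\sharp=\{x\in w(t)D\}$ has a timelike boundary. Let $y^\sharp$ be the Dirichlet wave in $Q^\sharp$, without source, whose state at $t=0$ is $(y^0,0)$ for some nonzero $y^0\in C_c^\infty(w(0)D)$. It is smooth and even in $t$.

The sheet $\{t^2-|x|^2=4,\ t<0\}$ meets $Q^\sharp$ in its conical part. Write $y^\sharp$ in the variables $(\tau,\xi,u)$ with vertex at the origin, and let $W^\sharp$ be its state on this sheet. By (F2), $W^\sharp$ is a smooth nonzero element of $X^s(D)$.

The sources $\delta^{\alpha+2}f(t_*+\delta t,\delta x)$ tend to $0$ in $C^\infty$ as $\delta\to0$. Cut them off at a fixed large negative time and apply (F2). On the compact part $\{t^2-|x|^2\leq4\}$ of $\overline{Q^\sharp}$, we obtain smooth Dirichlet solutions $q_\delta$ with these sources, which tend to $0$ in $C^\infty$. Define $y_\delta$ by
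\[
y_\delta(t_*+\delta t,\delta x)=\delta^{-\alpha}(y^\sharp+q_\delta)(t,x).
\]
It solves $\partial_t^2y_\delta-\Delta y_\delta=f$ in the rescaled neck, with zero boundary values. The factor $\delta^{-\alpha}$ is absorbed by the change of unknown. So the state of $e^{-\alpha\tau}y_\delta$ on the section $e^{-\tau}=2\delta$ is smooth and tends to $W^\sharp$. By evenness, the same holds on the other side of the neck after the reflection $t\mapsto T-t$.

\smallskip\noindent{\bf (iii). Gluing.}
Fix a small $\eps$, to be specified in (iv). Apply Proposition \ref{prop:exact} in the Klein ball, with $\Gamma=\partial D$, to the pairs $(U_\infty,W^\sharp)$ and $(V_\infty,W^\sharp)$. Choose a duration $T'$ valid for both, and define $\delta_N$ by $2\delta_N=e^{-\tau_N-T'}$.

The sources $F(\tau_N+\cdot,\cdot)$ tend to $0$ in $C^\infty(\R\times M)$. So, for large $N$, an $\eps$-deformation $\rho$ of $D$ on $\tau_N<\tau<\tau_N+T'$ joins the solution issued from $U$ to $y_{\delta_N}$. The same holds on the reflected side. Fix such an $N$. We have five consecutive solutions, each of class $C^k$, with equal Cauchy data on the spacelike sections that separate them. By the equation, they form one $C^k$ solution with zero boundary values, going from $U$ at $t=0$ to $V$ at $t=T$.

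\smallskip\noindent{\bf (iv). The motion.}
Without the two deformations, the region constructed is described by a smooth family of homotheties of $\Omega$, of speed at most $R/L<v$. Consider the deformation on the shrinking side, the other being symmetric. It is supported in the conical part, where $t_*-t>2\delta_N$. Put
\[
\tau'=-\log(t_*-t)=\tau+\tfrac12\log(1-|\xi|^2).
\]
By the implicit function theorem, the hypersurface $r=\rho(\tau,\sigma)$ is also a graph $r=\widetilde\rho(\tau',\sigma)$. The function $\widetilde\rho$ is as regular as $\rho$, and $\|\widetilde\rho\|_{C^1}\leq C\eps$ with $C$ depending only on $D$. Let $\Psi(\tau',\cdot)$ be the diffeomorphisms associated with $\widetilde\rho$. In this part we take
\[
\Phi(t,x)=(t_*-t)\,\Psi(\tau',x/L).
\]
On $\overline\Omega$ we have $|\partial_t\Phi|=|\partial_{\tau'}\Psi-\Psi|\leq R/L+C'\eps$. This is less than $v$ if $\eps$ was chosen small in terms of $D$ and $v-R/L$. The motion is $C^k$, and it is $C^\infty$ for smooth $U$ and $V$.

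\smallskip\noindent{\bf (v). The exceptional states.}
Let $U=U_*$ have a normal derivative that is not identically zero. Let $[0,t_1]$ be an interval on which $\ell=1$, and let $y$ be the solution issued from $U_*$. There is a point of $(0,t_1)\times\partial\Omega$ where $\dn y\neq0$. Take a small nonzero bump $g$ of the same sign, concentrated near this point. Then $\widehat g_1\neq0$, so $Jg\neq0$. Lemma \ref{lem:level} gives a smooth motion on $[0,t_1]$, of speed less than $v$, after which the state differs from that of $y$ by $S_{t_1}Jg\neq0$. (Here $J$ and $S_{t_1}$ refer to $\Omega$.) The conclusion of Lemma \ref{lem:scatter} holds for the continuation of this new solution, and the proof proceeds as before. The case $V=V_*$ is symmetric.
\end{proof}

\begin{remark}
Let $f=0$ and $T>2R$. By (F2), a $C^\infty$ motion takes a smooth nonzero state to a smooth nonzero state. So the set reached from such a state by $C^\infty$ motions in time $T$ is exactly the set of all smooth nonzero states.
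\end{remark}

\subsection{Limits of the controllability property}

\begin{proposition}\label{prop:limits}
In (1)--(3) let $f=0$.
\begin{enumerate}
\item If $T<\diam\Omega$, there are smooth nonzero states $U,V$ such that no motion steers $U$ to $V$ in time $T$.
\item There are $\eps_0,C>0$, depending only on $\Omega$, such that $\|V\|_1\leq Ce^{CT}\|U\|_1$ whenever a motion with $\|\Phi-\id\|_{C^1}\leq\eps_0$ steers $U$ to $V$ in time $T$.
\item If $n=1$, no motion steers a nonzero state $U$ to $2U$.
\item Fix $T$, a smooth $f$ and $U\in X^1$. The final states of the finite energy solutions of \eqref{eq:wave}, over all $C^3$ motions, lie in a countable union of compact subsets of $X^1$. Hence their restrictions to an open set $\omega\Subset\Omega$, $\omega\neq\emptyset$, contain no translate of a ball of $H^1_0(\omega)\times L^2(\omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
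(1) Apply the energy identity used for uniqueness in a backward light cone. It shows that $y(t)$ vanishes at distance greater than $t$ from the support of $U$. Take $U$ and $V$ supported near two points of $\Omega$ at distance greater than $T$.

(2) Extend $\nu$ to a smooth compactly supported field $\widetilde\nu$ with $|\widetilde\nu|\leq1$. The fixed multiplier $\partial_t-\frac12\widetilde\nu\cdot\nabla$ is timelike. For small $\eps_0$ it points into the moving domain along the lateral boundary, so the boundary term in its energy identity is dissipative. Gronwall's lemma gives the bound.

(3) Let $\Omega(t)=(a(t),b(t))$, at rest outside $[0,T]$. We have $y=G(t+x)-H(t-x)$, with $G(t+a(t))=H(t-a(t))$ and $G(t+b(t))=H(t-b(t))$. Since $|a'|,|b'|<1$, it follows that $G\circ\Lambda=G$ for an increasing homeomorphism $\Lambda$ of $\R$. It satisfies $\Lambda(r)>r$, and $\Lambda(r)=r+2|\Omega|$ for large $|r|$. The oscillation of $G$ on $[r,\Lambda(r)]$ is therefore independent of $r$, and it is positive if $U\neq0$. It is determined by the initial state for $r\ll0$, and in the same way by the final state for $r\gg0$. A final state $2U$ would double it.

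(4) The $C^3$ motions are a countable union of families on which, over $[0,T]\times\overline\Omega$, the $C^3$ norm is at most $N$, the Jacobian is at least $1/N$, and the speed is at most $1-1/N$. In one family, $z=y(t,\Phi(t,x))$ solves a Dirichlet problem
\[
\sum_{a,b=0}^n\partial_a(\gamma^{ab}\partial_bz)=F
\]
on the fixed cylinder. The pair $(\gamma,F)$ ranges in a precompact subset of $C^1\times C^0$, and $\gamma^{00}$ and $(-\gamma^{ab})_{a,b\geq1}$ are uniformly positive.

It suffices to see that the final state is continuous in $(\gamma,F)$. Along a convergent sequence of coefficients, the solutions $z_j$ are bounded in energy. By uniqueness they converge weakly, at each time, to the solution $z$ of the limit problem. The energy identities involve only $F$, $\gamma$ and the first derivatives of $\gamma$. Subtract them and use weak convergence in the cross terms. The upper limit $e(t)$ of the energies of $z_j-z$ then satisfies $e(t)\leq C\int_0^te$, so $e=0$. The last assertion follows from Baire's theorem, as in the argument of Ball, Marsden and Slemrod \cite{BMS}.
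\end{proof}

\section*{Conclusion}

In dimension at least two, the shape of the domain alone controls the wave equation exactly and globally between regular states, with at most one exceptional state at each end. Large motions do so in any time greater than $2R$. Without source, small motions do so in a time that depends on the states.

For $f=0$, the infimum of the times in which all pairs of nonzero states of $X^s$ can be joined lies between $\diam\Omega$ and $2R$. These numbers coincide for centrally symmetric domains. We have not determined the infimum when they differ. We also leave open whether motions rougher than those of Proposition \ref{prop:limits}(4) give exact controllability in the energy space.

\begin{thebibliography}{99}

\bibitem{BMS} J. M. Ball, J. E. Marsden and M. Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim., \textbf{20} (1982), 575--597.

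\bibitem{BC} C. Bardos and G. Chen, \emph{Control and stabilization for the wave equation, part III: domain with moving boundary}, SIAM J. Control Optim., \textbf{19} (1981), 123--138.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim., \textbf{30} (1992), 1024--1065.

\bibitem{B} K. Beauchard, \emph{Controllability of a quantum particle in a 1D variable domain}, ESAIM Control Optim. Calc. Var., \textbf{14} (2008), 105--147.

\bibitem{BPP} K. Beauchard, T. Perrin and E. Pozzoli, \emph{Approximate controllability of a bilinear wave equation and minimum time}, arXiv:2601.19544.

\bibitem{CZ} D. Chenais and E. Zuazua, \emph{Controllability of an elliptic equation and its finite difference approximation by the shape of the domain}, Numer. Math., \textbf{95} (2003), 63--99.

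\bibitem{DL} B. Dehman and G. Lebeau, \emph{Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time}, SIAM J. Control Optim., \textbf{48} (2009), 521--550.

\bibitem{DJT} A. Duca, R. Joly and D. Turaev, \emph{Control of the Schr\"odinger equation by slow deformations of the domain}, arXiv:2203.00486.

\bibitem{E} M. Edelstein, \emph{On nearest points of sets in uniformly convex Banach spaces}, J. London Math. Soc., \textbf{43} (1968), 375--377.

\bibitem{EZ} S. Ervedoza and E. Zuazua, \emph{A systematic method for building smooth controls for smooth data}, Discrete Contin. Dyn. Syst. Ser. B, \textbf{14} (2010), 1375--1401.

\bibitem{G} M. Gugat, \emph{Optimal energy control in finite time by varying the length of the string}, SIAM J. Control Optim., \textbf{46} (2007), 1705--1725.

\bibitem{He} D. Henry, ``Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations,'' Cambridge University Press, 2005.

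\bibitem{H} L. H\"ormander, ``The Analysis of Linear Partial Differential Operators III,'' Springer, 1985.

\bibitem{I} M. Ikawa, \emph{Mixed problems for hyperbolic equations of second order}, J. Math. Soc. Japan, \textbf{20} (1968), 580--608.

\bibitem{J} V. Jurdjevic, ``Geometric Control Theory,'' Cambridge University Press, 1997.

\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani, \emph{Non homogeneous boundary value problems for second order hyperbolic operators}, J. Math. Pures Appl., \textbf{65} (1986), 149--192.

\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat, \emph{Geometric control condition for the wave equation with a time-dependent observation domain}, Anal. PDE, \textbf{10} (2017), 983--1015; arXiv:1607.01527.

\bibitem{MS} R. B. Melrose and J. Sj\"ostrand, \emph{Singularities of boundary value problems I}, Comm. Pure Appl. Math., \textbf{31} (1978), 593--617.

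\bibitem{N} V. Nersesyan, \emph{Global approximate controllability for Schr\"odinger equation in higher Sobolev norms and applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, \textbf{27} (2010), 901--915.

\bibitem{PZ} D. Pighin and E. Zuazua, \emph{Controllability under positivity constraints of multi-d wave equations}, arXiv:1804.02151.

\bibitem{PS} Y. Privat and M. Sigalotti, \emph{The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent}, ESAIM Control Optim. Calc. Var., \textbf{16} (2010), 794--805.

\bibitem{S} A. Shao, \emph{On Carleman and observability estimates for wave equations on time-dependent domains}, arXiv:1805.07859.

\bibitem{Te} M. Teytel, \emph{How rare are multiple eigenvalues?}, Comm. Pure Appl. Math., \textbf{52} (1999), 917--934.

\bibitem{T} J. Touboul, \emph{Controllability of the heat and wave equations and their finite difference approximations by the shape of the domain}, arXiv:0705.4221. Our comments refer to the arXiv version.

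\end{thebibliography}
\end{document}
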